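\documentclass[a4paper]{jpconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Sp}{\operatorname{Tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Prob}{\mathbb{P}}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\square$\par\medskip}

\begin{document}
\title{Soft modes and the Maxwell rule in random matrix models of glasses with real Gaussian bonds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a dynamical matrix $M=BB^T$ with $N$ degrees of freedom and $K$ independent, real, centered Gaussian bonds. The covariances of the bonds are arbitrary, so short-range models with the sum rule are included. We prove that the mean number of modes with frequency at most $\omega\le\Omega$ is at least $cK\omega/\Omega-(K-N)/2$, where $\Omega^2=\|\av{M}\|$ and $c>0$ is an absolute constant. We also prove that the self-consistency equation of the Wishart theory holds as an inequality. For the nearest-neighbor lattice model with a relative excess $\kappa$ of bonds, in every dimension, the integrated density of states is therefore at least linear between frequencies of order $\kappa$ and of order one. The Young modulus of this model is shown to vanish at $\kappa=0$ and to be $O(1/\ln(1/\kappa))$ as $\kappa\to0$. All these bounds are one-sided.
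\end{abstract}

\section{Introduction}
A disordered solid is called isostatic when it has as many bonds as degrees of freedom. Two properties are observed in simulations near this point~\cite{OHern,BKP}. An elastic modulus vanishes together with the relative excess $\kappa$ of bonds, which is known as the Maxwell rule. In addition, the vibrational density of states (VDOS) stays approximately constant down to a frequency of order $\kappa$. The lower edge of this plateau is identified with the boson peak.

Conyuh, Beltukov and Parshin~\cite{CBP} derived both properties, and the shape of the peak, for a cubic lattice with random nearest-neighbor bonds; see also~\cite{CB}. Their derivation replaces the sparse random matrix by a dense Wishart ensemble with the same pair correlations, and they attribute the remaining difference from the numerical data to the neglected correlations. The effective medium theory~\cite{Wyart} makes an approximation of a similar kind. The variational argument of Wyart, Nagel and Witten~\cite{WNW} works in finite dimension, but it assumes that the zero modes released by cutting bonds are extended.

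For the short-range model itself we know of no proof of either property. Neither follows from counting alone. A straight chain of springs is isostatic and stiff, and there are periodic isostatic lattices whose only soft bulk modes are phonons~\cite{KL}. In the random matrix theory, the corresponding estimates of small singular values are known for dense matrices with independent elements~\cite{Szarek,Wei,PF}. These do not cover a matrix with seven dependent nonzero elements per column.

In the present paper we prove the Maxwell rule, with a logarithmic rate, and the lower bound on the number of modes that corresponds to the plateau. The bonds are assumed to be independent, real and Gaussian. No assumption is made on the geometry or on the localization of the modes. As in Wegner's lower bound for the Anderson model~\cite{Wegner}, we average over one local random variable at a time. There is no random potential here that moves the levels monotonically, and we use instead a comparison of two systems with slightly fewer and slightly more bonds.

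\section{Random matrix model}
Let $B$ be a real $N\times K$ matrix. Its columns $b_j$ are the bonds, and the eigenvalues of $M=BB^T$ are the squared frequencies. A \emph{Gaussian bond} is a real centered Gaussian vector. Its covariance matrix $C_j$ is arbitrary and may be singular.

Our main example is the \emph{lattice model} of~\cite{CBP}, taken in any dimension $d$. The atoms form a periodic cubic lattice of side $\ell\ge3$, so that $N=\ell^d$. A bond at the site $j$ acts on the displacements $u$ as
\begin{equation}
 b_j\cdot u=\sum_{i\sim j}\xi_{ij}(u_i-u_j), \label{eq:model}
\end{equation}
where the sum is over nearest neighbors and the $\xi_{ij}$ are independent standard Gaussian numbers. Every site carries one bond and, independently with probability $\kappa\in[0,1]$, a second one. In~\cite{CBP} the number of second bonds is fixed instead; our three theorems apply to every fixed placement of them. The covariances of the first bonds add up to the crystal matrix $C$ with the eigenvalues $\varepsilon(k)=8\sum_{i=1}^d\sin^2(k_i/2)\le8d$.

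For a general $B$, let $\Pi$ and $\Pi'$ be the spectral projectors of $BB^T$ and $B^TB$ onto $[0,\omega^2]$. Put $n(\omega)=\av{\Sp\Pi}$ and $n'(\omega)=\av{\Sp\Pi'}$. For $z>0$ put
\[
 G=(M+z)^{-1},\qquad P=z(B^TB+z)^{-1}=1-B^TGB .
\]
As $z\to0$, the matrix $P$ becomes the projector onto the states of self-stress. The nonzero eigenvalues of $BB^T$ and $B^TB$ coincide, which gives the Maxwell--Calladine count~\cite{Calladine}
\begin{equation}
 n'(\omega)=n(\omega)+K-N,\qquad \Sp P=z\Sp G+K-N. \label{eq:count}
\end{equation}

We shall repeatedly single out one Gaussian bond $b_j=D^T\xi$, where $\xi$ is a standard Gaussian vector and $C_j=D^TD$. Let $M_0$ be the dynamical matrix of the other bonds, which are kept fixed, and let $G_0=(M_0+z)^{-1}$. After a rotation of $\xi$, the matrix $H=DG_0D^T$ is diagonal with the elements $h_1\ge h_2\ge\dots\ge0$. Define
\[
 p=\frac1{1+\xi^TH\xi},\qquad R=1-p\,\xi\xi^TH,\qquad Y_i=1+\sum_{k\ne i}h_k\xi_k^2 .
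\]
The Sherman--Morrison formula gives
\begin{equation}
 P_{jj}=p,\qquad GD^T=G_0D^TR,\qquad DGD^T=HR\le H,\qquad R_{ii}=\frac{Y_i}{Y_i+h_i\xi_i^2}. \label{eq:one}
\end{equation}
We also use an independent copy $b_j'=D^T\zeta$ of the bond, and the quantity
\begin{equation}
 Q=1+b_j'^{\,T}Gb_j'=1+\zeta^THR\zeta . \label{eq:Q}
\end{equation}
Here $G$ contains $b_j$ but not $b_j'$. The average over $\xi$ and $\zeta$ alone is denoted by $\av{\cdot}_0$.

If $\Sigma$ is a diagonal matrix of signs, the substitution $\xi\to\Sigma\xi$ preserves $p$ and changes $R$ into $\Sigma R\Sigma$. Therefore $\xi_i\xi_l$ and $R_{ik}R_{lk}$ with $i\ne l$ average to zero against any weight that is even in each coordinate. We refer to this as the sign symmetry.

\section{Density of vibrational states}
We first compare the Stieltjes transform of the VDOS with the Wishart theory.

\begin{theorem}\label{th:sharp}
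If the columns of $B$ are independent Gaussian bonds, then for every $z>0$
\begin{equation}
 K-N+z\Sp\av{G}\ \ge\ \sum_{j=1}^K\frac1{1+\Sp C_j\av{G}}. \label{eq:sharp}
\end{equation}
\end{theorem}

For identically distributed columns, bounds of this kind follow from Jensen's inequality applied to $P_{jj}$, as in the work of Mourtada~\cite{Mourtada}. That argument produces $G_0$ in the denominator. For a sparse matrix $G_0$ can be much larger than $G$, and the next lemma removes this difficulty.

\begin{lemma}\label{lem:gauss}
Let $T_i=\av{p\,\xi_i^2}_0$. Then $T_i\le\av{p}_0\av{R_{ii}}_0$ and $\av{R_{ii}}_0\le2\av{R_{ii}^2}_0$.
\end{lemma}

\begin{pf}
The case $h_i=0$ is immediate, so let $h_i>0$. For a standard Gaussian number $g$ and $x>0$, put $\phi(x)=\av{(1+xg^2)^{-1}}$. We need Birnbaum's inequality~\cite{Birnbaum} in the form
\begin{equation}
 1-\phi(x)\le x\phi(x)^2. \label{eq:birn}
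\end{equation}
To verify it, put $r=x^{-1/2}$ and $I_k=\int_0^\infty t^ke^{-rt-t^2/2}dt$. Then $\phi=rI_0$, $I_1=1-rI_0$ and $I_2=I_0-rI_1$. The Cauchy--Schwarz inequality $I_1^2\le I_0I_2$ becomes $I_1\le I_0^2$, which is (\ref{eq:birn}).

Now average over $\xi_i$ only, with $x=h_i/Y_i$. The averages of $p$, $R_{ii}$ and $p\,\xi_i^2$ are $\phi/Y_i$, $\phi$ and $(1-\phi)/h_i$. By (\ref{eq:birn}), the third is at most the product of the first two. The first decreases with $Y_i$ and the second increases, so their covariance is nonpositive. This proves the first claim. The second follows from Gaussian integration by parts:
\[
 0\le\av{g^2(1+xg^2)^{-1}}=2\av{(1+xg^2)^{-2}}-\av{(1+xg^2)^{-1}}.
\]
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:sharp}]
By Lemma~\ref{lem:gauss} and Eq.~(\ref{eq:one}),
\[
 1-\av{p}_0=\sum_ih_iT_i\le\av{p}_0\av{\Sp C_jG}_0 .
\]
Hence $\av{p}_0\ge(1+\av{\Sp C_jG}_0)^{-1}$. Averaging over the other bonds and using Jensen's inequality, we obtain
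\begin{equation}
 \av{P_{jj}}\ge\frac1{1+\Sp C_j\av{G}}. \label{eq:Pjj}
\end{equation}
It remains to sum over $j$ and to use (\ref{eq:count}).
\end{pf}

Suppose that $\|\av M\|\le\Omega^2$ and put $m=\Sp\av G/N$. Then (\ref{eq:sharp}) and convexity give
\[
 (K-N+zNm)(1+\Omega^2Nm/K)\ge K .
\]
With the equality sign this is the Marchenko--Pastur equation for elements of variance $\Omega^2/K$. Thus $m$ is never below its Marchenko--Pastur value.

In the lattice model we can also average over the positions of the second bonds. The presence of a second bond at $j$ only decreases $G$, so (\ref{eq:Pjj}) holds for this bond with the full average $\av G$ on the right. By translational invariance,
\begin{equation}
 \Big(\kappa+\frac zN\Sp\av G\Big)\Big(1+\frac1N\Sp C\av G\Big)\ge1+\kappa . \label{eq:latt}
\end{equation}
The theory of~\cite{CBP,CB} has $\av G=(z+tC)^{-1}$ with $t=\kappa+z\Sp\av G/N$, and it satisfies (\ref{eq:latt}) with the equality sign. The neglected correlations can therefore violate this equation in one direction only.

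\section{Low-frequency modes}
A lower bound on the Stieltjes transform does not locate the modes, since it can be produced by modes at much higher frequencies. Our main result counts them directly. It allows any number of the bonds to be nonrandom.

\begin{theorem}\label{th:plateau}
There is an absolute constant $c>0$ with the following property. Let $J\ge1$ columns of a real $N\times K$ matrix $B$ be independent Gaussian bonds with $\|\sum_{j=1}^JC_j\|\le\Omega^2$, and let the other columns be arbitrary fixed vectors. Then
\begin{equation}
 n(\omega)\ \ge\ cJ\,\frac\omega\Omega-\frac{K-N}2,\qquad 0<\omega\le\Omega. \label{eq:plateau}
\end{equation}
\end{theorem}

In the lattice model we condition on the second bonds and take $J=N$, $\Omega^2=8d$. For every $d$, $\ell$ and $\kappa$, the integrated VDOS per atom satisfies
\begin{equation}
 {\cal N}(\omega)=\frac{n(\omega)}N\ \ge\ c_d\,\omega-\frac\kappa2,\qquad c_d=\frac c{\sqrt{8d}},\qquad 0<\omega\le\sqrt{8d}. \label{eq:N}
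\end{equation}

The proof assigns to each bond a local compliance $\Lambda$, which decreases when bonds are added. If there are too few soft modes, removing a small fraction $\delta$ of the bonds forces $\Lambda\lesssim\delta\Omega^2/\omega^2$ for most bonds, while adding the same fraction forces $\Lambda\gtrsim1/\delta$. These bounds are incompatible for $\delta\ll\omega/\Omega$. Throughout this section $z=\omega^2/L$, where $L\ge40$ is a sufficiently large absolute constant.

\subsection{Resonance of one bond}
In the notation of Eq.~(\ref{eq:one}), put
\begin{equation}
 \alpha=1+\sum_{i\ge1}h_i,\qquad \beta=1+\sum_{i\ge2}h_i,\qquad \Lambda=\sqrt{\alpha\beta},\qquad \eta=\sqrt{\beta/\alpha}. \label{eq:Lambda}
\end{equation}
By the min-max principle, $\Lambda$ does not increase when $M_0$ increases. The resonance is the event $A=\{\eta/2\le|\xi_1|\le\eta\}$, on which the bond couples only weakly to the softest motion of its surroundings. Since $\eta\le1$ and $h_1\eta^2=h_1\beta/(h_1+\beta)$, we have
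\begin{equation}
 \Prob(A)\ge\eta/5,\qquad h_i/8\le h_1\xi_1^2\le\beta\quad\text{on }A\text{ for }i\ge2. \label{eq:A}
\end{equation}

Write $H=U+V$, where $V=zDG_0^2D^T$. Both $U$ and $V$ are positive semidefinite. Inserting $b_j$ into $M_0$ lowers $z\Sp G$ by $p\,\xi^TV\xi$. Inserting $b_j'$ afterwards lowers it by $y^TVy/Q$, where $y=R\zeta$. Both numbers lie in $[0,1]$. We denote their means by
\[
 \theta^-=\av{p\,\xi^TV\xi}_0,\qquad \theta^+=\av{y^TVy/Q}_0 .
\]

Call a nonnegative function $X$ of $\xi,\zeta$ \emph{tight} if $\Prob(X>x)\to0$ as $x\to\infty$, uniformly in $M_0$, $D$, $z$ and the dimensions. Functions with mean at most one are tight, and so are sums and products of a fixed number of tight functions. We shall use the implication
\begin{equation}
 0\le W\le\min(1,\tau X),\quad X\text{ tight},\quad\av W_0\ge\tfrac12\quad\Longrightarrow\quad\tau\ge c_0, \label{eq:tight}
\end{equation}
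where $\tau$ is a number and $c_0>0$ depends only on the uniform tail bound for $X$. Indeed, if $\Prob(X>x)\le1/4$, then $1/2\le\tau x+1/4$. We apply it twice, and denote by $c_0$ the smaller of the two absolute constants.

The function $\alpha p$ is tight. Its inverse is a convex combination of $1,\xi_1^2,\xi_2^2,\dots$, so Jensen's inequality gives $\av{(\alpha p)^{1/4}}_0\le\av{|g|^{-1/2}}<2$. The same argument, applied to $\zeta$ at fixed $\xi$, shows that $\beta/Q$ is tight, because $1+\Sp HR=\alpha-p|H\xi|^2\ge\alpha-h_1=\beta$.

In the next two lemmas, $\Pi$ and $\Pi'$ refer to the system with $b_j$ and without $b_j'$, and $c_1>0$ is an absolute constant.

\subsection{A bond whose removal creates a soft mode}

\begin{lemma}\label{lem:soft}
If $\theta^-\ge1/2$, then $\av{\Sp C_j\Pi}_0\ge c_1z\Lambda$.
\end{lemma}

\begin{pf}
The function $p\,\xi^TV\xi$ equals $\Sp V/\alpha$ times the tight function $(\alpha p)\,\xi^TV\xi/\Sp V$. By (\ref{eq:tight}), $\Sp V\ge c_0\alpha$.

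We next bound $R_{ii}$ on $A$, using (\ref{eq:one}) and (\ref{eq:A}). If $i\ge2$ and $|\xi_i|\le1$, then $R_{ii}\ge1/9$. This has conditional probability greater than $1/2$. If $Y_1\ge\beta/2$, then $R_{11}\ge1/3$. This has conditional probability at least $1/12$ by the Paley--Zygmund inequality, since $Y_1$ is independent of $A$, $\av{Y_1}_0=\beta$ and $\av{Y_1^2}_0\le3\beta^2$. By the sign symmetry, $\av{1_ARR^T}_0$ is diagonal. Therefore
\begin{equation}
 \av{1_A\Sp R^TVR}_0\ \ge\ \Prob(A)\,\Sp V/162. \label{eq:RVR}
\end{equation}

The spectral theorem gives $zG^2\le\Pi/z+G/L$. Moreover, $z\Sp C_jG^2=\Sp R^TVR$ and $\Sp C_jG\le\alpha$ by (\ref{eq:one}). Hence $\Sp C_j\Pi\ge z(\Sp R^TVR-\alpha/L)$. We integrate this over $A$ and use $\Sp C_j\Pi\ge0$ elsewhere:
\[
 \av{\Sp C_j\Pi}_0\ge z\alpha\,\Prob(A)\Big(\frac{c_0}{162}-\frac1L\Big).
\]
For large $L$ the claim follows from (\ref{eq:A}) and $\alpha\eta=\Lambda$.
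\end{pf}

\subsection{A bond whose duplication destroys no soft mode}

\begin{lemma}\label{lem:stiff}
If $\theta^+\le1/2$, then $\av{\Pi'_{jj}}_0\ge c_1/\Lambda$.
\end{lemma}

\begin{pf}
We first show that
\begin{equation}
 \tau=\frac{U_{11}}\alpha+\frac1\beta\Big(1+\sum_{i\ge2}U_{ii}\Big)\ \ge\ c_0. \label{eq:tau}
\end{equation}
Write $y=\zeta-\rho\xi$ with $\rho=p\,\xi^TH\zeta$. Expanding (\ref{eq:Q}) gives $Q=1+\rho^2+y^THy$. Thus
\[
 W=1-\frac{y^TVy}Q=\frac{1+\rho^2+y^TUy}Q
\]
lies in $[0,1]$ and has mean at least $1/2$. Let the subscript $\perp$ mean that the first coordinate is replaced by zero. Since $U\ge0$,
\begin{equation}
 W\le\frac{1+\rho^2+4\zeta_\perp^TU\zeta_\perp+4\rho^2\xi_\perp^TU\xi_\perp}\beta\cdot\frac\beta Q+\frac{2U_{11}}\alpha\cdot\frac{\alpha y_1^2}Q. \label{eq:W}
\end{equation}
The function $\rho^2\le(\alpha p)\,\zeta^TH\zeta/\alpha$ is tight, and hence so is $y_1^2$. Since $h_1y_1^2\le Q$, the function $\alpha y_1^2/Q\le1+y_1^2\beta/Q$ is tight too. The number $1$ and the means of the two quadratic forms in (\ref{eq:W}) are at most $\beta\tau$, and $U_{11}/\alpha\le\tau$. So $W\le\tau X$ with a tight $X$, and (\ref{eq:tight}) gives (\ref{eq:tau}).

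From $z\,\partial_zP=P-P^2$ and $z\,\partial_zp=p^2\xi^TV\xi$ we find $(P^2)_{jj}=p^2(1+\xi^TU\xi)$. The spectral theorem gives $P^2\le\Pi'+P/L$. On the event $A'=A\cap\{Y_1\le4\beta\}$ we have $1/p\le5\beta$, and therefore
\begin{equation}
 \Pi'_{jj}\ \ge\ \frac1{25\beta^2}\Big(1+\xi^TU\xi-\frac{5\beta}L\Big)\quad\text{on }A'. \label{eq:Pi}
\end{equation}
If the bracket is negative, this holds because $\Pi'_{jj}\ge0$.

Now $\Prob(Y_1>4\beta)\le1/4$ and $\Prob(|\xi_i|\ge1/2)>0.6$. Hence $\Prob(A')$, $\av{1_{A'}\xi_1^2}_0/\eta^2$ and $\av{1_{A'}\xi_i^2}_0$ for $i\ge2$ are all at least $\Prob(A)/12$. By the sign symmetry, $\av{1_{A'}(1+\xi^TU\xi)}_0\ge\Prob(A)\beta\tau/12$. Integrating (\ref{eq:Pi}), we obtain
\[
 \av{\Pi'_{jj}}_0\ge\frac{\Prob(A)}{25\beta}\Big(\frac{c_0}{12}-\frac5L\Big).
\]
For large $L$ the claim follows from (\ref{eq:A}) and $\eta/\beta=1/\Lambda$.
\end{pf}

\subsection{Comparison of two systems}

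\begin{pf}[Proof of Theorem~\ref{th:plateau}]
Put $\nu=n(\omega)+n'(\omega)$. By (\ref{eq:count}), we have to show that $\nu\ge2cJ\omega/\Omega$. We may assume that $\nu<J/80$. Fix any $\delta$ with $40\nu/J<\delta\le1/2$.

Give the Gaussian bonds independent labels, uniform on $[0,1]$. For $t<0$, let $B^t$ be obtained by removing the bonds with labels below $|t|$. For $t>0$, let $B^t$ be obtained by adding an independent copy $b_j'$ of each bond with label below $t$. Let $M_j^t$ be the dynamical matrix of all bonds of $B^t$ other than $b_j$ and $b_j'$. It increases with $t$, and it is independent of $b_j$, $b_j'$ and their label.

The function $S(t)=\av{z\Sp G^t}$ is a polynomial on each side of zero. Differentiating with respect to the probabilities, as in Russo's formula~\cite{Russo}, gives
\begin{equation}
 -S'(t)=\sum_{j=1}^J\av{\theta_j^\pm(t)}. \label{eq:russo}
\end{equation}
Here the sign is that of $t$, and $\theta_j^\pm(t)$ is computed with $M_0=M_j^t$.

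By interlacing, adding $r$ bonds lowers $z\Sp G$ by at most the sum of the $r$ largest eigenvalues of $zG$. This sum is at most $\Sp\Pi+r/L$. Similarly, removing $r$ bonds replaces $B^TB$ by a principal submatrix and lowers $\Sp P$ by at most $\Sp\Pi'+r/L$. Together with (\ref{eq:count}), this gives
\begin{gather*}
 S(0)-S(\delta)\le n(\omega)+\delta J/L\le\delta J/20,\\
 S(-\delta)-S(0)\ge\delta J-n'(\omega)-\delta J/L\ge19\,\delta J/20 .
\end{gather*}
By (\ref{eq:russo}) and the mean value theorem, there are $t_+\in(0,\delta)$ and $t_-\in(-\delta,0)$ with
\[
 \sum_j\av{\theta_j^+(t_+)}\le J/20,\qquad\sum_j\av{1-\theta_j^-(t_-)}\le J/20 .
\]
Let $F_j$ be the event that both $\theta_j^+(t_+)\le1/2$ and $\theta_j^-(t_-)\ge1/2$. Markov's inequality gives $\sum_j\Prob(F_j)\ge4J/5$. Let $\Lambda_j^\pm$ be the compliance (\ref{eq:Lambda}) computed with $M_0=M_j^{t_\pm}$. By monotonicity, $\Lambda_j^+\le\Lambda_j^-$.

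One bond changes each eigenvalue count by at most one. So both $\av{\Sp\Pi}$ for $B^{t_-}$ and $\av{\Sp\Pi'}$ for $B^{t_+}$ are at most $\nu+\delta J\le2\delta J$. With probability at least $1/2$, independently of everything else, the label of $j$ exceeds $\delta$. In that case both systems contain $b_j$ and neither contains $b_j'$. Lemma~\ref{lem:soft} for $B^{t_-}$, with $\sum_j\Sp C_j\Pi\le\Omega^2\Sp\Pi$, and Lemma~\ref{lem:stiff} for $B^{t_+}$ now give
\[
 2\delta J\Omega^2\ge\frac{c_1z}2\sum_j\av{1_{F_j}\Lambda_j^-},\qquad
 2\delta J\ge\frac{c_1}2\sum_j\av{1_{F_j}/\Lambda_j^+}.
\]
We multiply these bounds and use $\Lambda_j^+\le\Lambda_j^-$ and the Cauchy--Schwarz inequality:
\[
 2\delta J\Omega\ \ge\ \frac{c_1\sqrt z}2\sum_j\Prob(F_j)\ \ge\ \frac{2c_1J\omega}{5\sqrt L}.
\]
Letting $\delta$ decrease to $40\nu/J$ completes the proof.
\end{pf}

\subsection{Range of validity}
For a square matrix of Gaussian bonds, Theorem~\ref{th:plateau} says that on average at least $cx$ singular values lie below $x\Omega/N$, for every $0<x\le N$. This order is attained by the dense matrix with identically distributed elements~\cite{Szarek}, and also by the diagonal one. The bonds have to be real: a diagonal matrix of standard complex Gaussian numbers has $n(\omega)\le N\omega^2$.

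The theorem also covers noise added to given bonds. Let all columns be independent and of the form $b_j=D_j^T(m_j+\xi_j)$, with fixed vectors $|m_j|\le\mu$ and $\|\sum_jD_j^TD_j\|\le\Omega^2$. Multiplying the columns by random signs does not change $M$. After this, the law of $m_j+\xi_j$ has the density $e^{-|m_j|^2/2}\cosh(m_j\cdot\xi)\ge e^{-\mu^2/2}$ with respect to the standard Gaussian law. Each column is therefore a mixture in which a centered Gaussian bond has the weight $e^{-\mu^2/2}$. Conditioning on the columns drawn from the rest of the mixture, we obtain (\ref{eq:plateau}) with $J$ replaced by $e^{-\mu^2/2}K$.

\section{Young modulus and boson peak frequency}
Take a cube of $\ell^d$ atoms in the infinite lattice (\ref{eq:model}). Fix all other atoms at the unit strain $u_i=x_1(i)$, where $x_1$ is the first coordinate. Let $\cal E$ be the minimum of $\sum_j(b_j\cdot u)^2$ over the displacements inside the cube, the sum being taken over the bonds that touch it. The Young modulus is
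\[
 E=\limsup_{\ell\to\infty}\ \ell^{-d}\av{\cal E}.
\]
With this normalization the Wishart theory predicts $E=2\kappa$~\cite{CBP}.

The strain gives the bond $j$ an extension $a_j$. If the extensions were independent of $B$, the mean energy would be proportional to the number of states of self-stress. The same is true in ensembles where a symmetry changes the sign of $b_j$ and preserves $a_j$~\cite{Zaccone}. Here $a_j$ is a linear function of the same random numbers as $b_j$, and neither argument applies. The next theorem allows any such correlation.

\begin{theorem}\label{th:maxwell}
Let $(a_j,b_j)\in\mathbb R\times\mathbb R^N$, $j=1,\dots,K$, be independent centered Gaussian vectors with $\av{a_j^2}\le1$. Let $s=\av{K-\operatorname{rank}B}>0$ be the number of states of self-stress. Then
\begin{equation}
 \Big\langle\min_u\sum_{j=1}^K(a_j+b_j\cdot u)^2\Big\rangle\ \le\ \frac{17K}{\ln(1+K/s)}. \label{eq:maxwell}
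\end{equation}
\end{theorem}

\begin{pf}
Add $z|u|^2$ to the function being minimized, which can only raise the minimum. At the minimum the tensions $f_j=a_j+b_j\cdot u$ form the vector $f=Pa$, and the minimal value is $a\cdot f\ge|f|^2$.

Single out one bond and write $(a_j,b_j)=(e\cdot\xi,D^T\xi)$ with $|e|\le1$. Let $u_0$ be the minimizer without this bond, and put $v=e+Du_0$. With the bond,
\[
 f_j=p\,\xi\cdot v,\qquad u=u_0-G_0D^T\xi f_j,\qquad e+Du=R^Tv .
\]
Adding the independent copy $(e\cdot\zeta,D^T\zeta)$ raises the minimum by $\Delta_j=(\zeta\cdot R^Tv)^2/Q$. Since $Q\le1+\zeta^TH\zeta$, the sign symmetry gives
\[
 \av{\Delta_j}_0\ge\sum_iT_i\av{(R^Tv)_i^2}_0\ge\sum_iT_iv_i^2\av{R_{ii}^2}_0 .
\]
On the other hand, $\av{a_jf_j}_0=\sum_ie_iT_iv_i$, and Lemma~\ref{lem:gauss} gives $T_i\le2\av p_0\av{R_{ii}^2}_0$. Consequently,
\begin{equation}
 \av{a_jf_j}_0^2\ \le\ \sum_iT_i^2v_i^2\ \le\ 2\av{P_{jj}}_0\av{\Delta_j}_0. \label{eq:gain}
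\end{equation}

Now add a copy of each bond independently with probability $t\in(0,1)$, and let $w(t)$ be the mean minimum. As in (\ref{eq:russo}), $w'(t)=\sum_j\av{\Delta_j}$. By (\ref{eq:count}), the mean of $\Sp P$ in the enlarged system is at most $\sigma=s_z+tK$, where $s_z$ is its value at $t=0$.

We split $w=\av{a\cdot f}$ into two parts. The bonds without a copy contribute at most $\sqrt{2\sigma w'}$, by (\ref{eq:gain}) and the Cauchy--Schwarz inequality. For the duplicated bonds and their copies, the sum of $a^2$ has mean at most $2tK$. They contribute at most $\sqrt{2tKw}\le w/2+tK$. Thus $w\le\sqrt{8\sigma w'}+2tK$.

Put $\Phi=w+tK$. Since $tK\le\sqrt{\sigma K}$, we obtain
\[
 \Phi\le\sqrt{8\sigma w'}+3\sqrt{\sigma K}\le\sqrt{17\sigma\Phi'} .
\]
We may assume that $w(0)>0$. Integration from $t=0$ to $t=1$ gives
\[
 \frac1{w(0)}\ge\int_0^1\frac{\Phi'}{\Phi^2}\,dt\ge\frac{\ln(1+K/s_z)}{17K}.
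\]
Finally, $s_z\to s$ as $z\to0$.
\end{pf}

In the cube $\av{a_j^2}=2$, and the rank of $B$ is $\ell^d$ almost surely. Indeed, the minor formed by the first bonds inside the cube is a polynomial in the $\xi_{ij}$. It is nonzero when all $\xi_{ij}=1$, where the matrix is the Dirichlet Laplacian. We apply Theorem~\ref{th:maxwell} for each placement of the second bonds. Since $K/\ell^d\to1+\kappa$ and $s/\ell^d\to\kappa$ in probability, we find in every dimension
\begin{equation}
 E=0\quad\text{for }\kappa=0,\qquad E\le\frac{34(1+\kappa)}{\ln(2+1/\kappa)}\quad\text{for }\kappa>0. \label{eq:E}
\end{equation}
This is the Maxwell rule for the lattice model.

The rate in (\ref{eq:E}) is much weaker than the predicted one. The predicted value, with its constant, is an upper bound after averaging over wave vectors. On the periodic lattice, define the static modulus $E(k)\ge0$ for $k\ne0$ by requiring that the eigenvalue of $\av G$ at $k$ tends to $2/(E(k)\varepsilon(k))$ as $z\to0$. By the same polynomial argument, the kernel of $M$ is almost surely one-dimensional, so $z\Sp\av G\to1$. Equation~(\ref{eq:latt}) then becomes
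\begin{equation}
 \Big(\frac1{N-1}\sum_{k\ne0}\frac1{E(k)}\Big)^{-1}\le\ 2\kappa+\frac2N. \label{eq:harm}
\end{equation}

We finally compare the number of modes with the Debye law in $d=3$. Let $0<\kappa\le c$ and $\omega_*=\kappa/c_3$. By (\ref{eq:N}), ${\cal N}(\omega_*)\ge\kappa/2$. For a modulus $E_D$ the Debye law is ${\cal N}_D(\omega)=\omega^3/(6\pi^2E_D^{3/2})$, and so
\begin{equation}
 \frac{{\cal N}(\omega_*)}{{\cal N}_D(\omega_*)}\ \ge\ 3\pi^2c_3^3\,\frac{E_D^{3/2}}{\kappa^2}. \label{eq:peak}
\end{equation}
With the reference value $E_D=2\kappa$ of~\cite{CBP}, the excess is at least of order $\kappa^{-1/2}$ at a frequency of order $\kappa$. These are the height and the position of the boson peak in the Wishart theory. For the true modulus $E_D=E$, the bound (\ref{eq:peak}) diverges provided that $E/\kappa^{4/3}\to\infty$. We have not proved this condition.

\section{Conclusion}
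We have shown that independent real Gaussian bonds produce, up to an absolute constant, at least as many soft modes as the plateau of the Wishart ensemble with the same $\Omega$, less half the excess of bonds. This holds for any geometry and requires no assumption on localization. For the nearest-neighbor model it gives the linear lower bound (\ref{eq:N}) on the integrated VDOS in every dimension. For the same model we have proved the Maxwell rule (\ref{eq:E}) and the inequalities (\ref{eq:latt}) and (\ref{eq:harm}), which the Wishart theory turns into equalities as $N\to\infty$.

The linear law $E\sim\kappa$ at zero wave vector and an upper bound on the VDOS are not proved here. They are the missing steps towards establishing the height and the position of the boson peak relative to the true Debye level of the short-range model.

\end{document}
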